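\documentclass[preprint,10pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\W{\mathcal W}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{Def}{Definition}

\begin{document}

\begin{frontmatter}
\title{Sharp Observation Times for Initial Value Problems with Sparse Initial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Let $\dot x=f(t,x)$ be an $L$-Lipschitz system in $\R^m$ with nearly $s$-sparse initial data, observed through $n$ noisy linear measurements at time $T$. Tarfulea proved that weighted $l_1$ minimization recovers the initial data when $T$ is small. We determine how large $T$ can be. Under his type of hypothesis we find the exact critical time, which tends to zero with $n/m$. For Gaussian measurements and weights of condition number $\tau$, the critical time is instead $\frac1{4L}\big(\ln\frac{n}{\tau^2s\ln(em/n)}+O(1)\big)$. Finally, $LT=\pi/2$ is a computational threshold. Below it, an iteration which solves one initial value problem per step converges geometrically. Above it, any algorithm that accesses the system through its trajectories needs $(m/s)^{cs}$ of them.
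\end{abstract}
\end{frontmatter}

\section{Introduction and Results}
A vector in $\R^m$ with at most $s$ nonzero entries is called $s$-sparse. Such a vector can be computed from about $s\ln(em/s)$ linear measurements; see the book \cite{FR}. Tarfulea \cite{T} asked what remains of this fact when the vector evolves under a differential equation before it is measured. Let
\begin{equation}\label{ode}
\dot x(t)=f(t,x(t)),\quad 0<t<T;\qquad x(0)=x^0,
\end{equation}
and denote by $\Phi$ the map $x^0\mapsto x(T)$. The data are
\begin{equation}\label{obs}
b=A\Phi(x^0)+\xi,\qquad \|\xi\|_2\le\epsilon,
\end{equation}
where $A$ is an $n\times m$ matrix. Given weights $w_i>0$, one estimates $x^0$ by
$$(P_{1,w}^\epsilon)\qquad x^*\in\arg\min\Big\{\sum_iw_i|x_i|:\ \|b-A\Phi(x)\|_2\le\epsilon\Big\}.$$
Minimizers exist, and our statements apply to all of them.

Throughout, $f$ is measurable in $t$, $f(\cdot,0)$ is integrable, and $\|f(t,x)-f(t,y)\|_2\le L\|x-y\|_2$. We assume $2s\le m$. The vector $H_k(x)$ keeps $k$ entries of $x$ of largest modulus, and $x_S$ keeps the entries indexed by $S$; in both cases the other entries are zero. We put
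$$\tau:=\max_iw_i/\min_iw_i,\qquad \sigma:=s^{-1/2}\|x^0-H_s(x^0)\|_1 .$$
\begin{Def}[\cite{CT}]
The restricted isometry constant $\delta_k$ of $A$ is the maximum of $|\|Ax\|_2^2-1|$ over all $k$-sparse unit vectors $x$.
\end{Def}
The main result of \cite{T} is the estimate $\|x^*-x^0\|_2\le C_0\sigma+C_1\epsilon$, valid when
\begin{equation}\label{old}
\delta_{2s}<\frac1{1+\tau\sqrt2},\quad LT<\ln\Big(1+\frac{\kappa_0}{\|A\|}\Big),\quad
\kappa_0:=\frac{1-\delta_{2s}(1+\tau\sqrt2)}{(1+\tau)\sqrt{1+\delta_{2s}}}.
\end{equation}

Later work has treated neighboring problems. For $f=0$ and $\tau=1$, the sharp condition is $\delta_{2s}<1/\sqrt2$, by Cai and Zhang \cite{CZ} and Davies and Gribonval \cite{DG}. Sparse initial states of linear systems are recovered from random measurements in \cite{SWV,JM}. Hard thresholding for nonlinear observations is analyzed by Blumensath \cite{B}, assuming a small linearization error, and by Chen and Maleki \cite{CM}, assuming an approximate invertibility condition. Bora, Jalal, Price and Dimakis \cite{BJPD} recover points in a Lipschitz image of a low-dimensional ball from Gaussian measurements. Their result can be applied to a search over all supports, whereas the competitors in $(P_{1,w}^\epsilon)$ need not be sparse. To our knowledge, the following questions have remained open.

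{\bf Question 1:} What is the optimal form of \eqref{old}?

{\bf Question 2:} How much later can we observe if $A$ is drawn independently of the system?

{\bf Question 3:} The problem $(P_{1,w}^\epsilon)$ is not convex. Up to what time can $x^0$ be reconstructed efficiently?

Our first result answers Question 1. For $0\le\delta<1$, let
$$g(\delta,\phi):=\frac{1-\delta\cos\phi-\tau\delta\sin\phi}{\sqrt{1-\delta\cos\phi+\tau^2\delta(1-\cos\phi)}},\qquad
\kappa:=\min_{0\le\phi\le\pi/2}g(\delta,\phi).$$
Then $\kappa\le\sqrt{1-\delta}$, and $\kappa>0$ exactly when $\delta<(1+\tau^2)^{-1/2}$.
\begin{thm}\label{det}
{\rm(a)} If $\delta_{2s}\le\delta<(1+\tau^2)^{-1/2}$ and $LT<\arcsin(\kappa/\|A\|)$, then
$$\|x^*-x^0\|_2\le\frac{2\sqrt{1+\delta}\,\sigma+2e^{LT}\epsilon}{\kappa-\|A\|\sin LT}.$$

{\rm(b)} Let $0<\delta<1$, $\tau\ge1$, $a\ge\sqrt{1+\delta}$ and $LT>\arcsin(\max\{\kappa,0\}/a)$. For every large $s$ there are a matrix $A$ with $\delta_{2s}\le\delta$ and $\|A\|=a$, weights of ratio $\tau$, a linear $L$-Lipschitz field, and an $s$-sparse $x^0$ which does not solve $(P_{1,w}^0)$.
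\end{thm}
In part (a) we have $\kappa\ge(1-\delta\sqrt{1+\tau^2})/\sqrt{1+\tau^2\delta}$, which exceeds $\kappa_0$ when $\delta=\delta_{2s}$. Thus both conditions in \eqref{old} are strictly relaxed. For example, if $\tau=1$ and $\delta_{2s}=0.4$, then $\kappa_0<0.015$ and $\kappa>0.36$.

Even the optimal time is short when $n\ll m$. For any $A$, some coordinate vector lies within distance $\sqrt{n/m}$ of $\ker A$, and a rotation takes it into $\ker A$ as soon as $LT\ge\arcsin\sqrt{n/m}$. This rotation, however, depends on $A$. The next result answers Question 2 and shows that the barrier disappears for a fixed system. We call $A$ \emph{Gaussian} if its entries are independent $N(0,1/n)$ variables and $n\le m/4$. Let
$$s_*:=n/\ln(em/n).$$
\begin{thm}\label{rand}
There are absolute constants $c,C>0$ such that the following holds for Gaussian $A$.

{\rm(a)} Fix $f$ and $R>0$, and suppose that $\tau^2e^{4LT}s\le cs_*$. With probability at least $1-2e^{-cn}$, for all $x^0$ with $\|x^0\|_2\le R$ and all data \eqref{obs},
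$$\|x^*-x^0\|_2\le\max\{\sigma,\ 4e^{LT}\epsilon,\ r\},\qquad r:=Re^{-cn/s}.$$
For a single $x^0$ fixed in advance, one can take $r:=R\exp(-e^{cn})$.

{\rm(b)} Suppose that $\tau^2e^{4LT}s\ge Cs_*$. There are a linear $L$-Lipschitz field, weights of ratio $\tau$, and an $s$-sparse $x^0\ne0$, all independent of $A$, such that for $\epsilon=0$ we have $\|x^*-x^0\|_2\ge\frac12\|x^0\|_2$ with probability at least $1-2e^{-cn}$.
\end{thm}
The critical time for $(P_{1,w}^\epsilon)$ is therefore $\frac1{4L}\big(\ln\frac{s_*}{\tau^2s}+O(1)\big)$. In particular, for any fixed $LT$ and $\tau$, a number of measurements of order $s\ln(em/s)$ suffices. The term $r$ cannot be omitted for general Lipschitz fields, as we show at the end of Section~\ref{s2}.

We turn to Question 3. By a \emph{query} we mean choosing an initial point and receiving the corresponding trajectory of \eqref{ode}. Our last result says that the number of queries needed jumps at $LT=\pi/2$.
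\begin{thm}\label{alg}
In each part, $c>0$ depends only on $LT$.

{\rm(a)} Let $LT<\pi/2$, $\gamma=\cos LT$, $\nu=\gamma^2/200$ and $p=\lceil2s/\nu^2\rceil$. Fix $f$ and $R>0$, and let $A$ be Gaussian with $s\le cs_*$. With probability at least $1-2e^{-cn}$, for all $\|x^0\|_2\le R$ and all data \eqref{obs} with $\epsilon\le R$, the iterates
$$y^0=0,\qquad y^{j+1}=H_p\Big(y^j+\frac\gamma5A^{\top}\big(b-A\Phi(y^j)\big)\Big)$$
satisfy
\begin{equation}\label{conv}
\|y^j-x^0\|_2\le(1-\nu)^jR+\frac3\nu(\sigma+\epsilon+r),\qquad j\ge0 .
\end{equation}
Here $r=Re^{-cn/s}$, or $r=R\exp(-e^{cn})$ if $x^0$ is fixed in advance.

{\rm(b)} Let $LT>\pi/2$ and $s\le cm$. There is a random pair $(f,x^0)$, with $f$ autonomous and $L$-Lipschitz and $x^0$ an $s$-sparse unit vector, with the following property. For every matrix $A$ with $n\le cm$ rows, every randomized algorithm which receives $A$ and $b=A\Phi(x^0)$ and makes $N$ queries returns a point within distance $1/2$ of $x^0$ with probability at most $8(N+1)(s/m)^{cs}$.
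\end{thm}
Each step in (a) costs one query and $O(mn)$ operations, and no derivative of $f$ is used. The instances in (b) do not depend on $A$. By Theorem~\ref{rand}, $(P_{1,w}^0)$ with unit weights recovers them accurately from $O(s\ln(em/s))$ Gaussian measurements, so the obstruction is purely computational. It concerns black-box access to the system, and we make no claim at $LT=\pi/2$.

\section{Proofs of Results}
\subsection{Proof of Theorem~\ref{det}}
The proof in \cite{T} estimates how far the difference of two solutions moves. We estimate how far it turns, in the spirit of Yorke's bound on periods \cite{Y}. For the role of the angle with $\ker A$ in the static problem, see Flinth \cite{F}.
\begin{lem}\label{flow}
Let $h=x-y\ne0$ and $d=\Phi(x)-\Phi(y)$. Then $e^{-LT}\|h\|_2\le\|d\|_2\le e^{LT}\|h\|_2$, and the angle between $h$ and $d$ is at most $LT$.
\end{lem}
\begin{proof}
The difference $z(t)$ of the two solutions satisfies $\|\dot z\|_2\le L\|z\|_2$ almost everywhere. Gronwall's inequality, in both time directions, gives the norm bounds and $z(t)\ne0$. The derivative of $z/\|z\|_2$ is the component of $\dot z/\|z\|_2$ orthogonal to $z$. Hence $z/\|z\|_2$ traces a path of length at most $LT$ on the unit sphere.
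\end{proof}
We also need a static estimate. Following Cai and Zhang \cite{CZ}, we obtain it by averaging over sparse vectors. We generate these by the pivotal sampling method of Deville and Till\'e \cite{DT}.
\begin{lem}\label{round}
Let $k$ be an integer, and let $p_i\in(0,1]$ be given on the support of $x$, with $\sum p_i\le k$. There is a finitely valued random $k$-sparse vector $X$, supported in the support of $x$, such that $\E X=x$, $\E\|X\|_2^2=\sum x_i^2/p_i$, and $\E Q(X)\ge Q(x)$ for every quadratic form $Q$ that is nonnegative on $2$-sparse vectors.
\end{lem}
\begin{proof}
Start from $q=(p_i)$. While two coordinates of $q$ lie in $(0,1)$, raise one and lower the other by the same amount until one of them reaches $\{0,1\}$. Choose between the two directions at random so that the step has mean zero. If a single fractional coordinate remains, round it to $0$ or $1$ without changing its mean. The final $q$ has entries in $\{0,1\}$, with at most $k$ ones. The vectors $(x_iq_i/p_i)$ form a martingale which starts at $x$ and has $2$-sparse increments. Let $X$ be its final value. Then $\E X_i^2=x_i^2/p_i$, and $\E Q(X)-Q(x)$ is the sum of the expected values of $Q$ on the increments.
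\end{proof}
For real $\alpha,\beta$ and $D:=1+\delta-\alpha^2$ we have the identity
\begin{equation}\label{id}
(D-\alpha\beta)^2+D(\alpha+\beta)^2=(1+\delta)(D+\beta^2).
\end{equation}
Moreover, $g(\delta,\phi)=(D-\alpha\beta)/\sqrt{D+\beta^2}$ when
\begin{equation}\label{par}
\alpha=\sqrt{2\delta}\cos(\phi/2),\qquad\beta=\tau\sqrt{2\delta}\sin(\phi/2).
\end{equation}
\begin{lem}\label{static}
Let $\delta_{2s}\le\delta<(1+\tau^2)^{-1/2}$. If $S$ indexes $s$ largest entries of $h$ in modulus and $\|h_{S^c}\|_1\le\tau\|h_S\|_1$, then $\|Ah\|_2\ge\kappa\|h\|_2$.
\end{lem}
\begin{proof}
Write $u=h_S$ and $v=h_{S^c}$, and normalize $\|u\|_2=1$. Then $\|v\|_\infty\le s^{-1/2}$ and $\|v\|_1\le\tau\sqrt s$. The form $Q(x):=(1+\delta)\|x\|_2^2-\|Ax\|_2^2$ satisfies $0\le Q(x)\le2\delta\|x\|_2^2$ on $2s$-sparse vectors. Apply Lemma~\ref{round} to $h$ with $k=2s$, taking $p_i=2/(1+\tau)$ on $S$ and $p_i=2\sqrt s|v_i|/(1+\tau)$ off $S$. This gives
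\begin{equation}\label{Qh}
Q(h)\le\delta(1+\tau)^2 .
\end{equation}
Next apply it to $v$ with $k=s$ and $p_i=\sqrt s|v_i|/\tau$. We get a random vector $V$ with $\E\|V\|_2^2\le\tau^2$ and $\omega:=\E Q(V)-Q(v)\ge0$. Put $\rho^2=\|v\|_2^2+\omega/(1+\delta)$ and
$$\Gamma(t_1,t_2):=\E Q(t_1u+t_2V)=Q(t_1u+t_2v)+\omega t_2^2 .$$
Then $0\le\Gamma(t_1,t_2)\le2\delta(t_1^2+\tau^2t_2^2)$ and
\begin{equation}\label{Gam}
(1+\delta)(t_1^2+\rho^2t_2^2)-\Gamma(t_1,t_2)=\|A(t_1u+t_2v)\|_2^2 .
\end{equation}
By the Cauchy--Schwarz inequality for $\Gamma$, there are $\alpha,\beta$ with $(\alpha t_1+\beta t_2)^2\le\Gamma(t_1,t_2)$ everywhere and equality at $(1,1)$. Testing at $(\alpha,\beta/\tau^2)$ gives $\alpha^2+\beta^2/\tau^2\le2\delta$, so $D>0$. By \eqref{Gam}, the form $(1+\delta)(t_1^2+\rho^2t_2^2)-(\alpha t_1+\beta t_2)^2$ is nonnegative, and its determinant gives $\rho^2\ge\beta^2/D$. Now \eqref{Gam} at $(1,1)$, \eqref{id} and $\omega\ge0$ yield
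\begin{equation}\label{two}
\|Ah\|_2\ge\sqrt D-|\alpha\beta|/\sqrt D,\qquad Q(h)\le(|\alpha|+|\beta|)^2 .
\end{equation}

If $\alpha^2\ge\delta$, replace $(\alpha,\beta)$ by $(|\alpha|,\tau\sqrt{2\delta-\alpha^2})$, which preserves \eqref{two}. If $\alpha^2<\delta$, then $D>1$ and $|\alpha\beta|\le\tau\delta$, so $\|Ah\|_2\ge1-\tau\delta$. Together with \eqref{Qh}, this is \eqref{two} for the pair $(\sqrt\delta,\tau\sqrt\delta)$. In both cases \eqref{two} holds for a pair \eqref{par} with $0\le\phi\le\pi/2$, and for such a pair $D-\alpha\beta>0$. Therefore, by \eqref{id},
$$(1+\delta)\|h\|_2^2=\|Ah\|_2^2+Q(h)\le\Big(1+\frac{D(\alpha+\beta)^2}{(D-\alpha\beta)^2}\Big)\|Ah\|_2^2=\frac{1+\delta}{g(\delta,\phi)^2}\|Ah\|_2^2,$$
which proves the lemma.
\end{proof}

\emph{Part (a).} Let $h=x^*-x^0\neq0$ and $d=\Phi(x^*)-\Phi(x^0)$. Both $x^*$ and $x^0$ are feasible, and $\sum w_i|x_i^*|\le\sum w_i|x_i^0|$. The triangle inequality gives
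\begin{equation}\label{cone}
\|Ad\|_2\le2\epsilon,\qquad\|h_{S^c}\|_1\le\tau\big(\|h_S\|_1+2\sqrt s\,\sigma\big),
\end{equation}
where $S$ indexes $s$ largest entries of $x^0$. The inequality persists if $S$ is replaced by the indices of $s$ largest entries of $h$, and we make this replacement.

Increase the modulus of each entry of $h$ in $S$ by $2\sigma/\sqrt s$. The resulting vector $h'$ satisfies the hypothesis of Lemma~\ref{static}, $\|h'\|_2\ge\|h\|_2$, and $h'-h$ is $s$-sparse of norm $2\sigma$. Hence
$$\|Ah\|_2\ge\kappa\|h\|_2-2\sqrt{1+\delta}\,\sigma .$$
Let $\lambda d$ be the orthogonal projection of $h$ onto $\R d$. By Lemma~\ref{flow}, $|\lambda|\le e^{LT}$ and $\|h-\lambda d\|_2\le\|h\|_2\sin LT$. Thus $\|Ah\|_2\le2e^{LT}\epsilon+\|A\|\|h\|_2\sin LT$, and (a) follows.

\emph{Part (b).} On $(0,\delta)\times(0,\pi/2)$ the function $g$ is continuous, has infimum at most $\kappa$, and tends to $1$ as its first argument tends to $0$. So we can choose $(\delta',\phi)$ in this set such that $g_0:=g(\delta',\phi)\in(0,1)$ and $\arcsin(g_0/a)<LT$. Define $\alpha,\beta,D$ as in \eqref{id} and \eqref{par}, with $\delta'$ in place of $\delta$. Then $\beta/\tau<\alpha$ and $t:=\beta/\sqrt D<\tau$.

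We start with a matrix with one-dimensional kernel, as in \cite{DG}. Let $\ell\ge s$ be the largest integer less than $\tau^2s/t^2$. Let $u,v\in\R^{s+\ell}$ be the normalized indicator vectors of the first $s$ and the last $\ell$ coordinates, and put $z=\alpha u+\sqrt Dv$. Let the rows of $A_0$ be an orthogonal basis of $z^\perp$, each of length $\sqrt{1+\delta'}=\|z\|_2$. Then
$$\|A_0x\|_2^2=(1+\delta')\|x\|_2^2-\langle z,x\rangle^2 .$$
As $s\to\infty$ we have $sD/\ell\to\beta^2/\tau^2<\alpha^2$. So for large $s$ the $2s$ largest squared entries of $z$ sum to $\alpha^2+sD/\ell$, which tends to $2\delta'$. Fix any $s$ so large that $\delta_{2s}(A_0)<\delta$. For $h=u+tv$ we have $\langle z,h\rangle=\alpha+\beta$, and \eqref{id} gives $\|A_0h\|_2=g_0\|h\|_2$.

Next we enlarge the matrix. Take $s+\ell-1$ disjoint blocks of $M$ new coordinates. Let the rows of $F$ be their normalized indicators, let the rows of $G$ complete these to an orthonormal basis, and put
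$$A=\begin{pmatrix}A_0&\sqrt{a^2-1-\delta'}\,F\\0&G\end{pmatrix}.$$
For $2s$-sparse $y$ we have $\|Fy\|_2^2\le2s\|y\|_2^2/M$. Hence $\|A(x,y)\|_2^2-\|A_0x\|_2^2-\|y\|_2^2\to0$ as $M\to\infty$, uniformly over $2s$-sparse unit vectors $(x,y)$. So $\delta_{2s}(A)\le\delta$ for large $M$.

The rows of $A$ are orthogonal, of length $a$ in the upper block and $1$ in the lower block. Thus $\|A\|=a$, and $h$, extended by zeros, lies at distance $\|A_0h\|_2/a$ from $\ker A$. Its angle with $\ker A$ is $\arcsin(g_0/a)<LT$. A plane rotation therefore provides a skew-symmetric $B$ with $\|B\|\le L$ and $Ae^{TB}h=0$. For $f(x)=Bx$, the initial data $x^0=u$ and $-tv$ give the same observation. Take $w_i=\tau$ on the support of $u$ and $w_i=1$ elsewhere. Then $-tv$ has weighted norm $t\sqrt\ell<\tau\sqrt s$, so $x^0$ is not a minimizer.\qed

\subsection{Proof of Theorem~\ref{rand}}\label{s2}
Let $B_1,B_2$ be the unit balls of the $l_1$ and $l_2$ norms. The Gaussian width of $U\subset\R^m$ is $\W(U):=\E\sup_{u\in U}\langle\zeta,u\rangle$, where $\zeta$ is standard normal. We use four standard facts; see \cite[Chapters 5, 7, 9 and 10]{V}. The letter $C$ denotes absolute constants.
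\begin{itemize}
\item[(W1)] $\W(B_2\cap2\sqrt KB_1)\le C\sqrt{K\ln(em/K)}$ for $1\le K\le m$.
\item[(W2)] A $1$-Lipschitz map does not increase width (Sudakov--Fernique).
\item[(W3)] If $U_1,\dots,U_M\subset B_2$, then $\W(\bigcup U_i)\le\max\W(U_i)+\sqrt{2\ln M}$ (Gaussian concentration).
\item[(W4)] If $U=-U\subset2B_2$ and $A$ is Gaussian, then with probability at least $1-2e^{-t^2}$ we have $|\|Au\|_2-\|u\|_2|\le C(\W(U)+t)/\sqrt n$ on $U$.
\end{itemize}
The next lemma is the main step for both Theorem~\ref{rand}(a) and Theorem~\ref{alg}(a). As in \cite{BJPD}, we work down to a smallest scale $r$. At each scale we control the image under $\Phi$ of a full-dimensional $l_1$ ball.
\begin{lem}\label{embed}
For each $\eta\in(0,1/2]$ there is $c>0$ with the following property. Fix $f$ and $R>0$, let $k\ge s$ satisfy $e^{4LT}k\le cs_*$, and let $r=Re^{-cn/s}$. For $x,x^0\in\R^m$ write
$$h=x-x^0,\qquad d=\Phi(x)-\Phi(x^0),\qquad\Delta=\max\{\|h\|_2,\sigma,r\}.$$
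With probability at least $1-2e^{-cn}$, a Gaussian $A$ satisfies the following whenever $\|x^0\|_2\le R$, $\|h\|_1\le\sqrt k\Delta$ and $\Delta\le mR$:
\begin{itemize}
\item[\rm(i)] $\|Ad\|_2\ge\frac12\|d\|_2$ if $\Delta=\|h\|_2$;
\item[\rm(ii)] $\|(A^\top Ad-d)_J\|_2\le\eta e^{LT}\Delta$ and $\|(A^\top\xi)_J\|_2\le2\|\xi\|_2$ for all $|J|\le k$ and $\xi\in\R^n$.
\end{itemize}
For a single $x^0$ fixed in advance, the same holds with $r=R\exp(-e^{cn})$.
\end{lem}
\begin{proof}
Let $K=\lceil36e^{4LT}k\rceil$ and $\Lambda=K\ln(em/K)$. Then $K\le\theta s_*$ with $\theta=37c$, which we take less than $1$. Since $t\ln(em/t)$ increases on $(0,m]$,
\begin{equation}\label{Lam}
\ln(em)\le s\ln(em/s)\le\Lambda\le\theta\big(2+\ln(1/\theta)\big)n .
\end{equation}

\emph{One ball.} For $z\in\R^m$ and $\rho>0$, let $\Omega=z+6\sqrt k\rho B_1$, $\lambda_0=\rho e^{-LT}$ and
$$U(z,\rho)=\Big\{\frac{\Phi(x)-\Phi(y)}{\max\{\|\Phi(x)-\Phi(y)\|_2,\lambda_0\}}:\ x,y\in\Omega\Big\}.$$
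We claim that $\W(U(z,\rho))\le C\sqrt\Lambda$. Let $\mathcal N$ be the set of averages of $K$ vertices of $\Omega$, with repetition allowed, so that $|\mathcal N|\le\binom{2m+K-1}{K}\le e^{3\Lambda}$. Each $x\in\Omega$ is the mean of a random vertex. Averaging $K$ independent copies (Maurey's argument) gives $x'\in\mathcal N$ with
$$\|x-x'\|_2\le\rho':=6\rho\sqrt{k/K}\le\rho e^{-2LT}.$$
Also $\|x-x'\|_1\le12\sqrt k\rho=2\sqrt K\rho'$.

By Lemma~\ref{flow}, each map $v\mapsto(\Phi(x'+\rho'v)-\Phi(x'))/\lambda_0$ is $1$-Lipschitz and fixes $0$. Let $E\subset B_2$ be the union, over $x'\in\mathcal N$, of the images of $B_2\cap2\sqrt KB_1$ under these maps. By (W1)--(W3), $\W(E)\le C\sqrt\Lambda$. An element of $U(z,\rho)$ with denominator $\lambda\ge\lambda_0$ equals
$$\frac{\Phi(x')-\Phi(y')}\lambda+\frac{\Phi(x)-\Phi(x')}\lambda-\frac{\Phi(y)-\Phi(y')}\lambda .$$
The last two fractions lie in the convex hull of $E$, because $0\in E$. The first then has norm at most $3$, so it lies on one of $|\mathcal N|^2$ fixed segments of length $3$ starting at $0$. Another use of (W3) proves the claim.

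\emph{All balls.} In each coordinate subspace of dimension $s$, choose a Euclidean $r$-net of the ball of radius $R$ with at most $(3R/r)^s$ points. Their union $Z$ has at most $(3em/s)^se^{cn}$ points. If $x^0$ is fixed in advance, take $Z=\{x^0\}$ instead. Let $\rho$ range over the numbers $2^jr\le mR$, $j\ge0$. For either choice of $r$ there are at most $4me^{cn}$ of them. By \eqref{Lam}, there are at most $e^{5\Lambda+2cn}$ pairs $(z,\rho)$.

Let $U$ be the union of the corresponding sets $U(z,\rho)$ and of the $k$-sparse vectors in $B_2$. It is symmetric, and $\W(U)\le C\sqrt{\Lambda+cn}$ by (W1) and (W3). Apply (W4) to $U+U$ with $t=\sqrt{cn}$, and use polarization and \eqref{Lam}. If $c$ is small in terms of $\eta$, then with the stated probability
\begin{equation}\label{ip}
|\langle Au,Av\rangle-\langle u,v\rangle|\le\eta\qquad\text{for all }u,v\in U .
\end{equation}

Given $x$ and $x^0$ as in the lemma, choose one of our pairs with $\rho\le\Delta<2\rho$ and $\|x^0-z\|_1\le\sqrt s(\sigma+r)\le2\sqrt k\Delta$. Then $x,x^0\in z+6\sqrt k\rho B_1$. Hence $d/\lambda\in U$, where $\lambda=\max\{\|d\|_2,\rho e^{-LT}\}\le e^{LT}\Delta$. If $\Delta=\|h\|_2$, then $\lambda=\|d\|_2$ by Lemma~\ref{flow}, and \eqref{ip} with $u=v=d/\lambda$ gives (i). For (ii), let $v$ range over the unit vectors supported in $J$, and take first $u=d/\lambda$ and then $u=v$.
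\end{proof}

\emph{Part (a).} Apply Lemma~\ref{embed} with $\eta=1/2$, $k=16\tau^2s$ and $x=x^*$. This is allowed once the constant in the theorem is small enough; note that decreasing it only weakens the statement. By \eqref{cone},
$$\|h\|_1\le(1+\tau)\sqrt s\|h\|_2+2\tau\sqrt s\,\sigma\le\sqrt k\Delta .$$
Since $\|x^*\|_1\le\tau\|x^0\|_1\le\tau\sqrt mR$ and $4\tau^2\le m$, we also have $\Delta\le mR$. If $\|h\|_2>\max\{\sigma,r\}$, then (i), \eqref{cone} and Lemma~\ref{flow} give $2\epsilon\ge\frac12\|d\|_2\ge\frac12e^{-LT}\|h\|_2$, as required.

\emph{Part (b).} We use the quotient property of Gaussian matrices (\cite{W}; see \cite[Chapter 11]{FR}). It states that if $G$ is $n\times m'$ with independent $N(0,1/n)$ entries and $m'\ge2n$, then with probability at least $1-e^{-cn}$ every $y\in\R^n$ equals $Gv$ for some $v$ with $\|v\|_1\le C\sqrt{n/\ln(em'/n)}\,\|y\|_2$.

Let $x^0$ be the indicator vector of a set $S$ of size $s$. For $i\in S$ take $w_i=\tau$ and $f_i(x)=-Lx_i$. For $i\notin S$ take $w_i=1$ and $f_i(x)=Lx_i$. With probability at least $1-e^{-n/2}$ we have $\|Ax^0\|_2\le2\sqrt s$. The quotient property of the $m-s\ge m/2$ columns outside $S$ then gives $v$, supported in $S^c$, with $Av=Ax^0$ and $\|v\|_1\le C'\sqrt{s_*s}$, where $C'$ is absolute. The vector $e^{-2LT}v$ is feasible, since $A\Phi(e^{-2LT}v)=e^{-LT}Av=A\Phi(x^0)$. If $\tau^2e^{4LT}s\ge4C'^2s_*$, it follows that
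$$\tau\|x^*_S\|_1\le C'e^{-2LT}\sqrt{s_*s}\le\tau s/2 .$$
Hence $\|x^*-x^0\|_2\ge s^{-1/2}\|(x^*-x^0)_S\|_1\ge\sqrt s/2$.\qed

\emph{The term $r$ is needed.} Take unit weights, $\epsilon=0$ and $x^0=(1,0,\dots,0)$. Let $(M_j)_{j\ge1}$ be dense among the skew-symmetric matrices of norm at most $L/3$. Let $\chi$ be the tent function with support $[1/2,2]$ and peak $\chi(1)=1$, and put
$$f(x)=\sum_{j\ge1}\chi(4^j\|x-x^0\|_2)M_j(x-x^0).$$
The terms live on disjoint open shells and $\chi(t)+t|\chi'(t)|\le3$, so $f$ is $L$-Lipschitz. Moreover, $\Phi(x^0)=x^0$ and $\Phi(x^0-4^{-j}v)=x^0-4^{-j}e^{TM_j}v$ for unit vectors $v$.

Suppose that the angle between $x^0$ and $\ker A$ is at most $LT/3$. For Gaussian $A$ and fixed $LT$, this has probability tending to $1$ as $n/m\to0$, because $\E\operatorname{dist}(x^0,\ker A)^2=n/m$. Then $Ae^{TB}x^0=0$ for a skew-symmetric $B$ with $\|B\|\le L/3$. For $M_j$ close to $B$, the vector $v=e^{-TM_j}e^{TB}x^0$ satisfies $\|v-x^0\|_1<1$. So $x^0-4^{-j}v$ is feasible and has $l_1$ norm less than $1$. Thus $x^*\ne x^0$, although $\sigma=\epsilon=0$.

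\subsection{Proof of Theorem~\ref{alg}}
\emph{Part (a).} For $LT<\pi/2$, Lemma~\ref{flow} shows that $\Phi$ is strongly monotone. The iteration uses this monotonicity in place of a gradient, as in Juditsky and Nemirovski \cite{JN}. It thresholds at a level larger than $s$, an idea of Jain, Tewari and Kar \cite{JTK}, which we use in the following form.
\begin{lem}\label{ht}
Let $\bar x$ be $2s$-sparse, $2s\le p\le m$ and $q\in\R^m$. There is a set $J$ with $|J|\le p+2s$ and $\|H_p(q)-\bar x\|_2\le(1+\sqrt{2s/p})\|(q-\bar x)_J\|_2$.
\end{lem}
\begin{proof}
Let $I$ be the set of $p$ indices kept by $H_p$, let $S$ be the support of $\bar x$, and put $J=I\cup S$ and $j=|S\setminus I|$. If $j=0$ the claim is clear. Otherwise $|I\setminus S|\ge p-2s+j$, and each entry of $q$ on $I\setminus S$ is at least as large in modulus as each entry on $S\setminus I$. Hence
$$\|q_{S\setminus I}\|_2^2\le\frac j{p-2s+j}\|q_{I\setminus S}\|_2^2\le\frac{2s}p\|(q-\bar x)_J\|_2^2 .$$
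It remains to write $H_p(q)-\bar x=(q-\bar x)_J-q_{S\setminus I}$.
\end{proof}
Apply Lemma~\ref{embed} with $\eta=\nu$ and $k=4p$, which is allowed if $s/s_*$ is small in terms of $LT$. We prove \eqref{conv} by induction, the case $j=0$ being clear. Assume it for $j$, and use the notation of Lemma~\ref{embed} with $x=y^j$. Since $y^j$ is $p$-sparse,
$$\|h\|_1\le\sqrt{p+s}\,\|h\|_2+\sqrt s\,\sigma\le\sqrt k\Delta .$$
Also $\Delta\le R+3\nu^{-1}(\sqrt m+2)R\le mR$, because $m\ge1/c$ and $c$ is small. So (ii) applies.

Put $\mu=\gamma/5$. If $h\neq0$, then $t:=\mu\|d\|_2/\|h\|_2$ lies in $[\gamma/25,\gamma]$, since $e^{LT}<5$. By the angle bound of Lemma~\ref{flow},
$$\|h-\mu d\|_2^2\le(1-2t\gamma+t^2)\|h\|_2^2\le(1-\gamma^2/25)\|h\|_2^2 .$$
Thus $\|h-\mu d\|_2\le(1-4\nu)\|h\|_2$, also when $h=0$. The vector $q=y^j+\mu A^\top(b-A\Phi(y^j))$ satisfies
$$q-x^0=(h-\mu d)-\mu(A^\top Ad-d)+\mu A^\top\xi .$$
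So for $|J|\le k$, (ii) gives
$$\|(q-x^0)_J\|_2\le(1-4\nu)\|h\|_2+\nu\Delta+\epsilon\le(1-3\nu)\|h\|_2+\nu(\sigma+r)+\epsilon .$$
Let $\bar x=H_{2s}(x^0)$. The vector $x^0-\bar x$ has $l_\infty$ norm at most $\sigma/\sqrt s$ and $l_1$ norm at most $\sqrt s\,\sigma$, so $\|x^0-\bar x\|_2\le\sigma$. By Lemma~\ref{ht},
\begin{align*}
\|y^{j+1}-x^0\|_2&\le\sigma+(1+\nu)\big(\sigma+\|(q-x^0)_J\|_2\big)\\
&\le(1-\nu)\|h\|_2+3(\sigma+\epsilon+r),
\end{align*}
which completes the induction.

\emph{Part (b).} We construct a field which turns $x^0$ by about a right angle into an independent random direction, and which vanishes at almost every point the algorithm can find. Choose $\eta\in(0,1/2]$ with $(1+\eta)(\pi/2+\arcsin\eta)\le LT$.

\emph{The initial data.} Take $s$ disjoint blocks of $q=\lfloor m/s\rfloor\ge3$ coordinates. Independently in each block, choose a coordinate and a sign uniformly. Let $u$ have the corresponding entries $\pm s^{-1/2}$ and zeros elsewhere, and put $x^0=u$. We claim that for every unit vector $y$ and every $a>0$,
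\begin{equation}\label{tail}
\Pr\{|\langle u,y\rangle|>a\}\le2q^{-a^2s/4}.
\end{equation}
For $\lambda>0$, the power series of $\cosh$ shows that a block $I$ contributes to $\E e^{\lambda\langle u,y\rangle}$ a factor at most $1+(\cosh t-1)/q$, where $t=\lambda\|y_I\|_2/\sqrt s$. If $t\ge\ln q$, this is at most $e^t\le e^{t^2/\ln q}$. If $t\le\ln q$, it is at most $1+t^2/\ln^2q\le e^{t^2/\ln q}$, because $(\cosh t-1)/t^2$ increases. Hence $\E e^{\lambda\langle u,y\rangle}\le e^{\lambda^2/(s\ln q)}$, and Markov's inequality gives \eqref{tail}.

\emph{The field.} Let $z$ be uniform on the unit sphere and independent of $u$. If $|\langle u,z\rangle|>\eta$, put $f=0$. Otherwise let $\psi\le\pi/2+\arcsin\eta$ be the angle between $u$ and $z$. Let $\Pi$ be the orthogonal projection onto their plane, and let $\mathcal J$ be the quarter turn of that plane in the direction from $u$ to $z$. Define
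$$f(x)=\frac\psi T\,\mathcal J\,\mathcal S\big(\Pi x,\ \eta\|x-\Pi x\|_2\big),\qquad\mathcal S(y,t):=\max\Big\{1-\frac t{\|y\|_2},0\Big\}\,y,$$
with $\mathcal S(0,t)=0$. The vector $\mathcal S(y,t)$ is $y$ minus its projection onto $tB_2$, and it is $1$-Lipschitz in each argument. So $f$ has Lipschitz constant at most $(1+\eta)\psi/T\le L$. On the plane, $f(x)=(\psi/T)\mathcal Jx$. Therefore $\Phi(u)=z$ and $b=Az$.

Call a point $y$ \emph{blind} if
$$|\langle u,y\rangle|\le\eta\|y\|_2/4\quad\text{and}\quad|\langle z,y\rangle|\le\eta\|y\|_2/4 .$$
When $|\langle u,z\rangle|\le\eta$, the Gram matrix of $u,z$ has eigenvalues at least $1/2$. A blind point then satisfies $\|\Pi y\|_2\le\eta\|y\|_2/2\le\eta\|y-\Pi y\|_2$, so $f(y)=0$ and its trajectory is constant. A blind point also satisfies $\|y-u\|_2\ge\sqrt{1-\eta^2/16}>1/2$.

\emph{The algorithm.} By conditioning on its random choices, we may assume that the algorithm is deterministic. Let $P$ be the orthogonal projection onto the row space of $A$. Consider a fictitious run with input $Az$, in which every query is answered by a constant trajectory. Its queries $y_1,\dots,y_N$ and its output $y_{N+1}$ are functions of $Pz$ alone. In particular they are independent of $u$, so by \eqref{tail} each event
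$$|\langle u,y_i\rangle|>\eta\|y_i\|_2/4$$
has probability at most $2q^{-\eta^2s/64}$.

Given $Pz$, the vector $z-Pz$ is uniform on a sphere of radius at most $1$ in $\ker A$. For small $c$ we have $\dim\ker A\ge m/2$ and $\E\|Pz\|_2\le\sqrt{n/m}\le\eta/16$. By concentration on the sphere \cite[Chapter 5]{V}, each of the events
$$|\langle u,z\rangle|>\eta,\qquad\|Pz\|_2>\eta/8,\qquad|\langle z-Pz,y_i\rangle|>\eta\|y_i\|_2/8$$
has probability at most $2e^{-c'\eta^2m}$, where $c'>0$ is absolute.

We have listed $2N+4$ events. Since $q\ge\sqrt{m/s}$ and $s\ln(m/s)\le m$, their union has probability at most $8(N+1)(s/m)^{cs}$ for small $c$. Outside this union, $b=Az$ and all the points $y_i$ are blind. By induction on the queries, the true run coincides with the fictitious one. Its output $y_{N+1}$ is then at distance more than $1/2$ from $x^0$.\qed

\begin{thebibliography}{99}
\bibitem{B} T. Blumensath, Compressed sensing with nonlinear observations and related nonlinear optimization problems, IEEE Trans. Inform. Theory 59 (2013) 3466--3474.
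\bibitem{BJPD} A. Bora, A. Jalal, E. Price, A. G. Dimakis, Compressed sensing using generative models, Proc. ICML, 2017, 537--546.
\bibitem{CZ} T. T. Cai, A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, IEEE Trans. Inform. Theory 60 (2014) 122--132.
\bibitem{CT} E. J. Cand\`es, T. Tao, Decoding by linear programming, IEEE Trans. Inform. Theory 51 (2005) 4203--4215.
\bibitem{CM} J. Chen, A. Maleki, Instance optimal sparse recovery from nonlinear observations: a unified framework, arXiv:2609.02120.
\bibitem{DG} M. E. Davies, R. Gribonval, Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$, IEEE Trans. Inform. Theory 55 (2009) 2203--2214.
\bibitem{DT} J.-C. Deville, Y. Till\'e, Unequal probability sampling without replacement through a splitting method, Biometrika 85 (1998) 89--101.
\bibitem{F} A. Flinth, A geometrical stability condition for compressed sensing, arXiv:1510.08241.
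\bibitem{FR} S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkh\"auser, 2013.
\bibitem{JTK} P. Jain, A. Tewari, P. Kar, On iterative hard thresholding methods for high-dimensional M-estimation, arXiv:1410.5137.
\bibitem{JM} G. Joseph, C. R. Murthy, Measurement bounds for observability of linear dynamical systems under sparsity constraints, IEEE Trans. Signal Process. 67 (2019).
\bibitem{JN} A. Juditsky, A. Nemirovski, Signal recovery by stochastic optimization, Autom. Remote Control 80 (2019) 1878--1893.
\bibitem{SWV} B. M. Sanandaji, M. B. Wakin, T. L. Vincent, Technical report: observability with random observations, arXiv:1211.4077.
\bibitem{T} N. Tarfulea, Observability for initial value problems with sparse initial data, arXiv:1004.3583.
\bibitem{V} R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
\bibitem{W} P. Wojtaszczyk, Stability and instance optimality for Gaussian measurements in compressed sensing, Found. Comput. Math. 10 (2010) 1--13.
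\bibitem{Y} J. A. Yorke, Periods of periodic solutions and the Lipschitz constant, Proc. Amer. Math. Soc. 22 (1969) 509--512.
\end{thebibliography}

\end{document}
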